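\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}

\title{Single-Participation Private Optimization at the Central Rate\\
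via Replayed Gradient Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) stochastic convex optimization when there is
no trusted server, each of $n$ clients takes part in a single round, and a round
reveals only a noisy sum. For Lipschitz losses in dimension $p$, the best known
excess risk in this setting is $\wt O(n^{-1/2}+(\sqrt p/(n\veps))^{2/3})$, whereas
a trusted curator attains $\wt O(n^{-1/2}+\sqrt p/(n\veps))$. We close this gap
for generalized linear models at constant $\veps$, in every dimension, for every
convex constraint set and without smoothness. Our protocol has excess risk
$\wt O((n\veps)^{-1/2}+\sqrt p/(n\veps))$ and asks each client for one
subgradient. It rests on the low effective rank of the feature covariance: small
cohorts steer the few directions of high curvature, and larger cohorts then
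recompute the same gradient sums with less noise. A lower bound shows that the
protocol is also optimal, up to logarithms and at constant $\veps$, under every
limit on the cohort size.
\end{abstract}

\section{Introduction}

Stochastic convex optimization is well understood under central differential
privacy (DP). With $n$ samples in dimension $p$, the optimal excess risk is
$\wt\Theta(n^{-1/2}+\sqrt p/(n\veps))$~\citep{bftt}. Federated systems often work
under two further restrictions. The server is not trusted, so it should see only
noisy sums over cohorts of clients. In addition, a device may be available only
once. \citet{cheu} studied this setting under the name of sequentially interactive
shuffle privacy. For convex Lipschitz losses they obtained the excess risk
\begin{equation}\label{eq:cheu}
\wt O\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt p}{n\veps}\Big)^{2/3}\Big),
\end{equation}
and they reached the central rate only by letting clients return in many rounds.
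The gap is polynomial: for $p=n$ and constant $\veps$, the two rates are
$n^{-1/3}$ and $n^{-1/2}$. As far as we know, it has remained open for nonsmooth
losses, even for support vector machines and median regression.

Our question is motivated by an idea of \citet{koskela}. The curvature of a generalized
linear model (GLM) is dominated by the feature covariance, which has few large
eigenvalues. One can therefore treat a low-dimensional subspace with a Newton-like
step and take long gradient steps on its complement. In their setting the same
records are used in every round, so this saves rounds and leaves the error bound
essentially unchanged. With single participation, rounds also cost accuracy,
because more rounds mean smaller cohorts. We show that a tree of
replayed gradient sums removes the gap for GLMs.

\para{DP-FL with single participation.}
In DP federated learning (DP-FL) with secure summation, every member of a cohort
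adds a share of Gaussian noise to its message and the server learns the
total.\footnote{A shuffler can also compute such sums~\citep{ikos}. Both
implementations need discretization and rely on clients adding their shares. Like
\citet{koskela}, we analyze real-valued Gaussian noise.} No secret is carried from
one round to the next. Heavier cryptography can pass secret state between
cohorts~\citep{ball}, or can emulate a curator by encoding its whole computation in
the messages~\citep{hikr,bitansky}. Our question is what plain noisy sums can do.

\para{Related Work on DP convex optimization.}
The one-pass central algorithms of \citet{fkt} and, for nonsmooth GLMs, of
\citet{bgm} hide their intermediate iterates, which our model does not allow. For
losses with constant smoothness, tree-structured variance reduction reaches the
central rate with disjoint batches~\citep{afkt,bgn}. It needs individual gradients
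to change slowly, which fails for the hinge, absolute and quantile losses.
\citet{jt}, \citet{song} and \citet{arora} obtain dimension-free central rates for
unconstrained GLMs from the fact that isotropic noise hardly changes linear
predictions. The complexity of the set of population gradients appears in
\citet{zhou}, who use public data.

\para{Related Work on tree aggregation.}
Our protocol has the shape of the binary tree mechanism~\citep{dnpr,chan}, on
which DP-FTRL is built~\citep{kairouz}. The padding with extra noise is due to
\citet{as}, who treat linear losses, and the analysis through smoothed potentials
follows \citet{abernethy}. Two obstacles remain. First, the tree mechanism uses
each record in $\log n$ sums, and with one shuffler at a time the running sums of
a worst-case stream have error of order $n^{1/3}$~\citep{tenenbaum}. Second, for
nonlinear losses the known bound for DP-FTRL is only
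$\wt O(p^{1/4}/\sqrt{n\veps})$, since later gradients depend on noise that is
still in use. Lemma~\ref{lem:sampling} deals with the first obstacle and
Lemma~\ref{lem:noise} with the second.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{The central rate with single participation.}
For convex Lipschitz GLMs over any closed convex set, we obtain excess risk
$\wt O((n\veps)^{-1/2}+\sqrt p/(n\veps))$. This matches the central rate for
constant $\veps$ and every $p$, and for every $\veps$ when $p\ge n\veps$. Without
constraints the second term disappears. The protocol uses at most $n$ subgradients
and $n$ projections.

\item \textbf{The optimal rate for every cohort size.}
If cohorts have at most $B$ clients, the minimax risk at a constant privacy level
is $\wt\Theta(\min\{1,n^{-1/2}+\sqrt{p/(nB)}\})$. This interpolates between local
DP ($B=1$) and central DP ($B=n$).

\item \textbf{Extensions.}
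The upper bound extends to multiclass linear models and to polyhedral losses. The
same analysis gives optimal regret, up to logarithms and at a constant privacy
level, for private online learning of GLMs.
\end{itemize}

We do not settle the question for arbitrary convex losses, nor for very small
$\veps$ when $p<n\veps$.

\section{The Problem}

Each of $n$ clients holds one record $(\bx,y)$, with $\bx\in\R^p$ and
$\norm\bx\le1$. All norms are Euclidean. For the utility analysis the records are
i.i.d. The loss $\ell(\cdot\,;y)$ is convex and $L$-Lipschitz on $\R$, with
$\E|\ell(0;y)|<\infty$, and $\ell'$ is a fixed measurable choice of subgradient.
Put
$$
F(\theta)=\E\,\ell(\theta^\top\bx;y),\qquad
\bg(\theta)=\E\big[\ell'(\theta^\top\bx;y)\,\bx\big],
$$
so that $\bg(\theta)$ is a subgradient of $F$. Let $\mathcal K\subseteq\R^p$ be
closed and convex, with Euclidean projection $\Pi$. The goal is to output
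$\wh\theta\in\mathcal K$ with small $\E F(\wh\theta)-F(\theta_*)$ for every
$\theta_*\in\mathcal K$ with $\norm{\theta_*}\le D$.

The feature covariance is $\bC=\E\,\bx\bx^\top$. Its eigenvalues are
$\lambda_1\ge\dots\ge\lambda_p$, and $\tr\,\bC\le1$. The Gaussian width of a
bounded set $\mathcal V$ is $w(\mathcal V)=\E\sup_{\bv\in\mathcal V}\ip{\mathbf z}{\bv}$,
where $\mathbf z\sim\mathcal N(0,\bI)$. The notation $\wt O$ hides powers of
$\log n$ and $\log(1/\delta)$.

\begin{defn}\label{def:protocol}
A single-participation protocol with privacy level $\mu$ and cohort limit $B$ fixes
disjoint cohorts of at most $B$ clients, one for each round. In a round the server,
using its own randomness and all earlier releases, chooses a bound $C$ and sends
each client $i$ of the cohort a vector-valued map $q_i$ with $\norm{q_i}\le C$. It
then observes
$$
\sum\nolimits_i q_i(\bx_i,y_i)+\bxi,\qquad
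\bxi\sim\mathcal N\big(0,(2C/\mu)^2\bI\big).
$$
\end{defn}

\section{Preliminaries of Differential Privacy}

\para{Neighboring datasets.}
Two datasets are neighbors if they differ in the record of one client.

\begin{defn}[\citealp{drs}]
A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) if, for every two neighbors, some
randomized map sends $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ to the two output
distributions.
\end{defn}

Gaussian noise of standard deviation $\Delta/\mu$ makes a statistic of
$L_2$-sensitivity $\Delta$ satisfy $\mu$-GDP. Under adaptive composition the values
of $\mu^2$ add~\citep{drs}. For $\veps<1$ and $\delta\le1/2$, $\mu$-GDP with
\begin{equation}\label{eq:mu}
\mu=\veps\big/\sqrt{2\log(1.25/\delta)}
\end{equation}
implies $(\veps,\delta)$-DP~\citep[Thm.~A.1]{dr}. We assume $0<\mu\le1$ throughout.

\begin{remark}[Privacy of single-participation protocols]\label{rem:privacy}
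The entire view of the server in Definition~\ref{def:protocol} is $\mu$-GDP, for
arbitrary records. Changing one record does not affect the rounds before its own.
Its own round has sensitivity at most $2C$. The later rounds are a randomized
post-processing that does not involve this record.
\end{remark}

\section{Replayed Gradient Sums}\label{sec:method}

\subsection{The Role of the Covariance}

\citet{koskela} use $\bC$ to dominate the Hessian. Our losses need not have a
Hessian, but $\bC$ still dominates their gradients. Let $\mathcal G$ be the convex
hull of $\{\bg(\theta):\theta\in\mathcal K\}$.

\begin{lem}\label{lem:cov}
Every $\bv\in\mathcal G$ satisfies $\ip\bu\bv\le L\sqrt{\bu^\top\bC\bu}$ for all
$\bu$. Hence, for every $k<p$, the set $\mathcal G$ lies within distance
$L\sqrt{\lambda_{k+1}}\le L/\sqrt{k+1}$ of the span of the leading $k$
eigenvectors of $\bC$. Moreover, $w(\mathcal G)\le L\sqrt{\tr\,\bC}\le L$.
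\end{lem}

We first explain the protocol heuristically; the rigorous analysis is in
Section~\ref{sec:analysis}. Take $L=D=\mu=1$, and aim for accuracy $\alpha$ with
$\alpha^{-2}$ gradient steps of size $\alpha$. After smoothing, the Hessian is at
most $\bC/\alpha$. Since $\lambda_{k+1}\le1/k$, a single step of size $k\alpha$ is
stable outside the leading $k$ eigenvectors. So only $k$ directions have to be
updated more often than once in $k$ steps. A cohort of $k$ clients suffices for
these directions, because its averaged privacy noise there has norm about
$k^{-1/2}$, the same as its sampling error.

One could thus try to use the rank-$k$ splitting of \citet{koskela} for all
$k=1,2,4,\dots,\alpha^{-2}$. This requires eigenvalues down to $\alpha^2$. Analyze
Gauss~\citep{dttz} resolves them only down to $\sqrt p/n$, which equals $\alpha$
when the privacy term dominates.

Instead, we use plain gradient steps, whose effect resembles preconditioning. On a quadratic with
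Hessian $0\prec\mathbf A\preceq\bI/\eta$, the displacement after $k$ steps of size
$\eta$ is the initial negative gradient multiplied by
$(\bI-(\bI-\eta\mathbf A)^k)\mathbf A^{-1}$. This matrix is within a factor $2$ of
$(\mathbf A+\bI/(\eta k))^{-1}$, so it acts as a Newton step on the leading
eigenvectors and as a long gradient step on the others. Small cohorts can carry out
the $k$ steps, but they leave too much noise in the remaining directions. The
server therefore keeps only the points that were visited, and asks one larger
cohort for the sum of the gradients at those points.

\subsection{The Protocol}

Put $\sigma=2L/\mu$. For a base step size $\eta>0$, let $\eta_j=\eta/(j+1)$,
$j\ge0$.

The round $\textsc{Replay}(\theta_1,\dots,\theta_m)$ takes $m$ new clients and
releases
$$
\wh\bv=\sum_{i=1}^m\ell'(\theta_i^\top\bx_i;y_i)\,\bx_i+\bxi,
\qquad\bxi\sim\mathcal N(0,\sigma^2\bI).
$$
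The points are chosen before these clients are contacted. Conditionally on the
past, we can therefore write
\begin{equation}\label{eq:replay}
\wh\bv=\sum_{i=1}^m\bg(\theta_i)+\be+\bxi,\qquad
\E\,\be=0,\qquad\E\norm\be^2\le mL^2,
\end{equation}
where $\bxi$ is independent of $\be$ and of the past.

The procedure $\textsc{Block}(j,\bh)$ takes a level $j$ and a state $\bh\in\R^p$,
and returns a list of $2^j$ points of $\mathcal K$. For $j=0$ it returns the point
$\Pi(\bh)$. For $j\ge1$ it has two stages.

\para{First Stage:} The server draws $\bxi'\sim\mathcal N(0,\sigma^2\bI)$ and
computes $\mathcal A=\textsc{Block}(j-1,\bh-\eta_j\bxi')$.

\para{Second Stage:} The server obtains $\wh\bv=\textsc{Replay}(\mathcal A)$ and
computes $\mathcal B=\textsc{Block}(j-1,\bh-\eta_j\wh\bv)$. It returns
$\mathcal A$ followed by $\mathcal B$.

\medskip
The full protocol has a depth $J$ and $M$ epochs. It starts from $\bh_1=0$, and for
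$i=1,\dots,M$ it sets
$$
\mathcal A_i=\textsc{Block}(J,\bh_i),\qquad
\bh_{i+1}=\bh_i-\eta_J\,\textsc{Replay}(\mathcal A_i).
$$
The output $\wh\theta\in\mathcal K$ is the average of the $T=2^JM$ points in
$\mathcal A_1,\dots,\mathcal A_M$.

\begin{remark}[Resources and privacy]\label{rem:resources}
By induction, $\textsc{Block}(j,\cdot)$ uses $j2^{j-1}$ clients. An epoch thus uses
$(J+2)2^{J-1}$ clients, in cohorts of size at most $2^J$. Each client computes one
subgradient and sends one vector. The protocol is $\mu$-GDP by
Remark~\ref{rem:privacy}.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

\para{Setting.}
Call a function \emph{regular} if it is convex and has a $1$-Lipschitz gradient.
With $\bxi\sim\mathcal N(0,\sigma^2\bI)$, define
$$
\Psi_0(\bh)=\max_{\theta\in\mathcal K}\Big\{\ip\theta\bh-\tfrac12\norm\theta^2\Big\},
\qquad\Psi_j(\bh)=\E\,\Psi_{j-1}(\bh-\eta_j\bxi).
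$$
The function $\Psi_0$ is convex with $\nabla\Psi_0=\Pi$, so every $\Psi_j$ is
regular. For a function $\psi$ and $a>0$, write
$$
S_{\psi,a}(\bh,\bv)=\frac{\psi(\bh-a\bv)-\psi(\bh)}{a},
\qquad S_j=S_{\Psi_j,\eta_j}.
$$

The gradients inside a block depend on the noise in its state. The first lemma
shows that this dependence costs only the Gaussian width of the possible gradient
sums. By Lemma~\ref{lem:cov}, this replaces a factor $\sqrt p$ by
$\sqrt{\tr\,\bC}$.

\begin{lem}[Privacy noise]\label{lem:noise}
There is an absolute constant $c$ such that the following holds. Let $\psi$ be
regular, $a>0$ and $\bar\psi=\E\,\psi(\cdot-a\bxi)$. For every fixed $\bh$ and every
fixed bounded set $\mathcal V$,
$$
\E\sup_{\bv\in\mathcal V}
\Big[S_{\bar\psi,a}(\bh,\bv)-S_{\psi,a}(\bh-a\bxi,\bv)\Big]
\le c\,a\,\sigma\,w(\mathcal V).
$$
\end{lem}

Unlike in the tree mechanism, the sums at different levels come from different
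clients and do not agree. The second lemma absorbs the disagreement by using a
slightly larger step size one level down.

\begin{lem}[Sampling error]\label{lem:sampling}
Let $\psi$ be regular and $j\ge1$. For all $\bh,\bv,\be\in\R^p$,
$$
S_{\psi,\eta_j}(\bh+\eta_j\be,\bv)\le S_{\psi,\eta_{j-1}}(\bh,\bv)+\eta\norm\be^2.
$$
\end{lem}

Together they show that a block behaves like one long step on the potential
$\Psi_j$. Its error is nearly linear in its length and does not depend on $p$.

\begin{lem}\label{lem:block}
Fix $\bh$, let $\textsc{Block}(j,\bh)$ return $\theta_1,\dots,\theta_{2^j}$, and put
$\bg_t=\bg(\theta_t)$. Then
$$
\E\Big[\sum_t\ip{\bg_t}{\theta_t}+S_j\Big(\bh,\sum_t\bg_t\Big)\Big]
\le E_j:=2^{j-1}(j+1)\,\eta\,(L^2+c\sigma L).
$$
\end{lem}

\begin{thm}[Utility]\label{thm:main}
Let $1\le B\le n$, and let $J\ge0$ be the largest integer with $2^J\le B$ and
$(J+2)2^{J-1}\le n$.
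\begin{enumerate}
\item[(i)] Take
$$
M=\Big\lfloor\frac{n}{(J+2)2^{J-1}}\Big\rfloor,\qquad
V=2L^2+c\sigma L+\frac{2p\sigma^2}{2^J},\qquad\eta=\frac{D}{\sqrt{TV}}.
$$
The protocol uses at most $n$ clients, has cohort limit $B$, and satisfies
$$
\E F(\wh\theta)-F(\theta_*)\le(J+1)D\sqrt{\frac VT}
=O\bigg(LD\log^2(2B)\Big[\frac1{\sqrt{n\mu}}+\frac1\mu\sqrt{\frac p{nB}}\Big]\bigg).
$$
\item[(ii)] Let $\mathcal K=\R^p$ and $B=n$. Take $M=1$, $V=L^2+c\sigma L$ and
$\eta=D/\sqrt{TV}$. Then
$\E F(\wh\theta)-F(\theta_*)=O\big(LD\log^{3/2}(2n)/\sqrt{n\mu}\big)$.
\end{enumerate}
\end{thm}

Taking $B=n$ and $\mu$ as in~\eqref{eq:mu} gives the following.

\begin{cor}\label{cor:main}
For convex Lipschitz GLMs there is an $(\veps,\delta)$-DP single-participation
protocol with excess risk
$$
\wt O\Big(LD\Big[\frac1{\sqrt{n\veps}}+\frac{\sqrt p}{n\veps}\Big]\Big).
$$
If $\mathcal K=\R^p$, the excess risk is $\wt O(LD/\sqrt{n\veps})$.
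\end{cor}

Ignoring logarithms, and for constant $\veps$ and $L=D=1$, accuracy $\alpha$ now
takes $\alpha^{-2}+\sqrt p/\alpha$ clients, where~\eqref{eq:cheu} requires
$\alpha^{-2}+\sqrt p/\alpha^{3/2}$. For every $\veps$, the unconstrained bound equals
the optimal dimension-free central rate of \citet{arora}.

\para{Extension to other losses.}
The proof of Theorem~\ref{thm:main} uses the GLM form only through
$w(\mathcal G)\le L$. Consider any convex loss whose subgradients have norm at most
$L$, and suppose $w(\mathcal G)\le\omega L$ for a known $\omega\ge1$. The same proof,
with $c\omega$ in place of $c$, gives the theorem with $\sqrt{\omega/(n\mu)}$ in
place of $1/\sqrt{n\mu}$.

Suppose that the subgradients of each record lie in the convex hull of $Q\ge2$
vectors of norm at most $L$, which may depend on the record. Moving the supremum
inside the expectation over records gives $w(\mathcal G)\le L\sqrt{2\log Q}$. This
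covers maxima of $Q$ affine functions and softmax regression with $Q$ classes.

\para{Extension to online learning.}
Let a sequence of $n$ records be fixed in advance and revealed to a trusted curator,
who must publish $\theta_t\in\mathcal K$ before seeing record $t$. The best regret
bounds that we know for constrained GLMs are
$\wt O(p^{1/4}\sqrt{n/\veps})$~\citep{kairouz} and
$\wt O(\sqrt n+\sqrt p\,n^{1/3}/\veps^{2/3})$~\citep{aklt}; see also \citet{akst}.

\begin{thm}\label{thm:online}
For $n\ge2$ there is a $\mu$-GDP online algorithm such that, for every
$\theta_*\in\mathcal K$ with $\norm{\theta_*}\le D$,
$$
\E\sum_{t=1}^n\big[\ell(\theta_t^\top\bx_t;y_t)-\ell(\theta_*^\top\bx_t;y_t)\big]
=O\Big(LD\log^{3/2}(n)\Big[\sqrt{\frac n\mu}+\frac{\sqrt p}{\mu}\Big]\Big).
$$
\end{thm}

\section{Lower Bound}

The following bound uses the Fisher information method for private distributed
estimation~\citep[see, e.g.,][]{cai}.

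\begin{thm}\label{thm:lower}
Let $\mathcal K$ be the centered ball of radius $D$ and let $\ell(t;y)=-Lt$. For every
single-participation protocol with privacy level $\mu$ and cohort limit $B$, there is
a distribution of records for which
$$
\E F(\wh\theta)-\min_{\mathcal K}F\ge\frac{LD}{60}
\min\bigg\{1,\ \max\Big\{\frac1{\sqrt n},\ \frac1\mu\sqrt{\frac p{nB}}\Big\}\bigg\}.
$$
With $B=n$, the bound holds for every central $\mu$-GDP algorithm.
\end{thm}

On the ball, the output $0$ has excess risk at most $LD$. Theorems~\ref{thm:main}
and~\ref{thm:lower} therefore determine the minimax risk up to logarithms in two
cases:
\begin{itemize}
\item $\mu\ge1/\mathrm{polylog}(n)$, for all $p$ and $B$. This includes constant
$\veps$ with $\delta=1/\mathrm{poly}(n)$.
\item $p\ge\mu B$, for all $\mu$.
\end{itemize}
The average of the iterates of an online algorithm is a central algorithm. Hence
Theorem~\ref{thm:online} is also optimal up to logarithms for constant $\mu$ and
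$p\le n^2$.

\section{Conclusions}

For convex Lipschitz GLMs at a constant privacy level, noisy sums over disjoint
cohorts are as accurate as a trusted curator, up to logarithms. The low effective
rank of the feature covariance makes this possible, although the protocol never
estimates the covariance.

Three questions remain. For arbitrary convex losses $\omega$ can be as large as
$\sqrt p$, and our bound then does not improve on~\eqref{eq:cheu}. The oracle lower
bound of \citet{menart} suggests that clients would have to do more than evaluate
one subgradient. Next, for very small $\mu$ and $p<\mu B$, the term $1/\sqrt{n\mu}$
exceeds our lower bound. Finally, the protocol uses $T$ rounds, which is nearly $n$,
and we do not know the smallest number of rounds that allows the central rate.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2014)]{abernethy} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
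\bibitem[Agarwal and Singh(2017)]{as} N.~Agarwal and K.~Singh. The price of differential privacy for online learning. \emph{ICML}, 2017.
\bibitem[Agarwal et~al.(2023)]{akst} N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Differentially private and lazy online convex optimization. \emph{COLT}, 2023.
\bibitem[Arora et~al.(2022)]{arora} R.~Arora, R.~Bassily, C.~Guzm\'an, M.~Menart, and E.~Ullah. Differentially private generalized linear models revisited. \emph{NeurIPS}, 2022.
\bibitem[Asi et~al.(2021)]{afkt} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Asi et~al.(2024)]{aklt} H.~Asi, T.~Koren, D.~Liu, and K.~Talwar. Private online learning via lazy algorithms. \emph{NeurIPS}, 2024.
\bibitem[Ball et~al.(2024)]{ball} M.~Ball, J.~Bell-Clark, A.~Gasc\'on, P.~Kairouz, S.~Oh, and Z.~Xie. Secure stateful aggregation: A practical protocol with applications in differentially-private federated learning. Preprint, 2024.
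\bibitem[Bassily et~al.(2019)]{bftt} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.
\bibitem[Bassily et~al.(2021a)]{bgm} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. \emph{NeurIPS}, 2021.
\bibitem[Bassily et~al.(2021b)]{bgn} R.~Bassily, C.~Guzm\'an, and A.~Nandi. Non-Euclidean differentially private stochastic convex optimization. \emph{COLT}, 2021; extended version on arXiv.
\bibitem[Bitansky et~al.(2025)]{bitansky} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Preprint, 2025.
\bibitem[Cai et~al.(2024)]{cai} T.~T. Cai, A.~Chakraborty, and L.~Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
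\bibitem[Chan et~al.(2011)]{chan} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.
\bibitem[Cheu et~al.(2022)]{cheu} A.~Cheu, M.~Joseph, J.~Mao, and B.~Peng. Shuffle private stochastic convex optimization. \emph{ICLR}, 2022.
\bibitem[Dong et~al.(2022)]{drs} J.~Dong, A.~Roth, and W.~Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84(1), 2022.
\bibitem[Dwork and Roth(2014)]{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.
\bibitem[Dwork et~al.(2010)]{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem[Dwork et~al.(2014)]{dttz} C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.
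\bibitem[Feldman et~al.(2020)]{fkt} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem[Gill and Levit(1995)]{gill} R.~Gill and B.~Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem[Halevi et~al.(2023)]{hikr} S.~Halevi, Y.~Ishai, E.~Kushilevitz, and T.~Rabin. Additive randomized encodings and their applications. \emph{CRYPTO}, 2023.
\bibitem[Ishai et~al.(2006)]{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. \emph{FOCS}, 2006.
\bibitem[Jain and Thakurta(2014)]{jt} P.~Jain and A.~Thakurta. (Near) dimension independent risk bounds for differentially private learning. \emph{ICML}, 2014.
\bibitem[Kairouz et~al.(2021)]{kairouz} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.
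\bibitem[Koskela et~al.(2026)]{koskela} A.~Koskela, T.~Kulkarni, and E.~Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069, 2026.
\bibitem[Menart and Nikolov(2025)]{menart} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Song et~al.(2021)]{song} S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.
\bibitem[Tenenbaum et~al.(2023)]{tenenbaum} J.~Tenenbaum, H.~Kaplan, Y.~Mansour, and U.~Stemmer. Concurrent shuffle differential privacy under continual observation. \emph{ICML}, 2023.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
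\bibitem[Zhou et~al.(2021)]{zhou} Y.~Zhou, Z.~S. Wu, and A.~Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. \emph{ICLR}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cov}}

\begin{proof}
We have $\ip\bu{\bg(\theta)}\le L\,\E|\bu^\top\bx|\le L\sqrt{\bu^\top\bC\bu}$, and
the bound passes to convex combinations. Taking unit vectors $\bu$ orthogonal to the
leading $k$ eigenvectors gives the distance bound, where
$(k+1)\lambda_{k+1}\le\tr\,\bC\le1$. Taking $\bu\sim\mathcal N(0,\bI)$ and applying
Jensen's inequality gives the bound on the width.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Auxiliary Results}

We write $\norm\cdot_{\mathrm{sg}}$ for the sub-Gaussian norm. The first lemma states
Gaussian concentration and Talagrand's comparison inequality.

\begin{lem}[\citealp{vershynin}, Thm.~5.2.2 and Cor.~8.6.3]\label{lem:talagrand}
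There are absolute constants $c_1,c_2$ with the following properties.
\begin{enumerate}
\item[(i)] If $f$ is $K$-Lipschitz and $\mathbf z\sim\mathcal N(0,\bI)$, then
$\norm{f(\mathbf z)-\E f(\mathbf z)}_{\mathrm{sg}}\le c_1K$.
\item[(ii)] If $(X_\bv)_{\bv\in\mathcal V}$ is a mean-zero process on
$\mathcal V\subset\R^p$ with $\norm{X_\bv-X_{\bv'}}_{\mathrm{sg}}\le K\norm{\bv-\bv'}$
for all $\bv,\bv'$, then $\E\sup_\bv X_\bv\le c_2Kw(\mathcal V)$.
\end{enumerate}
\end{lem}

\begin{lem}[\citealp{nesterov}, Thm.~2.1.5]\label{lem:smooth}
If $\psi$ is regular, then for all $\bh$ and $\bu$,
$$
\tfrac12\norm{\nabla\psi(\bh)-\nabla\psi(\bu)}^2
\le\psi(\bh)-\psi(\bu)-\ip{\nabla\psi(\bu)}{\bh-\bu}
\le\tfrac12\norm{\bh-\bu}^2.
$$
\end{lem}

We also need two bounds on the potential:
\begin{equation}\label{eq:ends}
\Psi_J(\bh)\ge\ip{\theta_*}\bh-\tfrac12D^2,\qquad
\Psi_J(0)\le\tfrac12\,p\sigma^2\eta^2.
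\end{equation}
The first holds because $\Psi_J\ge\Psi_0$ by Jensen's inequality. The second follows
from $\Psi_0(\bh)\le\norm\bh^2/2$ and $\sum_{j\ge1}\eta_j^2\le\eta^2$.

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
Let $X_\bv$ be the expression in brackets. It is continuous in $\bv$, and it has mean
zero by the definition of $\bar\psi$. Up to a term that does not depend on $\bxi$, the
increment $X_\bv-X_{\bv'}$ equals
$$
\frac1a\big[\psi(\bh-a\bxi-a\bv')-\psi(\bh-a\bxi-a\bv)\big].
$$
Its gradient in $\bxi$ is $\nabla\psi(\bh-a\bxi-a\bv)-\nabla\psi(\bh-a\bxi-a\bv')$,
which has norm at most $a\norm{\bv-\bv'}$. By Lemma~\ref{lem:talagrand}(i),
$\norm{X_\bv-X_{\bv'}}_{\mathrm{sg}}\le c_1a\sigma\norm{\bv-\bv'}$. Part (ii) now gives
the claim with $c=c_1c_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sampling}}

\begin{proof}
Write $a=\eta_j$ and $b=\eta_{j-1}$, so that $1/a-1/b=1/\eta$. Let $\bu=\bh-a\bv$ and
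$\mathbf d=\nabla\psi(\bu)-\nabla\psi(\bh)$. Bound $\psi(\bu+a\be)$ from above by
Lemma~\ref{lem:smooth}, and $\psi(\bh+a\be)$ from below by convexity. This gives
\begin{equation}\label{eq:shift}
S_{\psi,a}(\bh+a\be,\bv)\le S_{\psi,a}(\bh,\bv)+\ip{\mathbf d}\be+\tfrac a2\norm\be^2.
\end{equation}
Convexity and Lemma~\ref{lem:smooth} also give
\begin{align*}
\psi(\bh-b\bv)&\ge\psi(\bu)-(b-a)\ip{\nabla\psi(\bu)}\bv,\\
\psi(\bh)&\ge\psi(\bu)+a\ip{\nabla\psi(\bu)}\bv+\tfrac12\norm{\mathbf d}^2.
\end{align*}
Multiply the first inequality by $1/b$ and the second by $1/a-1/b$, and add them. The
inner products cancel, and rearranging leaves
\begin{equation}\label{eq:gain}
S_{\psi,a}(\bh,\bv)\le S_{\psi,b}(\bh,\bv)-\frac{\norm{\mathbf d}^2}{2\eta}.
\end{equation}
Finally, $\ip{\mathbf d}\be\le\norm{\mathbf d}^2/(2\eta)+\eta\norm\be^2/2$ and
$a\le\eta$. Inserting these and~\eqref{eq:gain} into~\eqref{eq:shift} proves the lemma.
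\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}
We use induction on $j$. For $j=0$ we have $\theta_1=\nabla\Psi_0(\bh)$, so
Lemma~\ref{lem:smooth} gives
$\ip{\bg_1}{\theta_1}+S_0(\bh,\bg_1)\le\eta\norm{\bg_1}^2/2\le E_0$.

Let $j\ge1$ and $m=2^{j-1}$. Let $\bv_1$ and $\bv_2$ be the sums of $\bg_t$ over the
lists $\mathcal A$ and $\mathcal B$. Both lie in the deterministic set $m\mathcal G$,
whose width is at most $mL$ by Lemma~\ref{lem:cov}. Define the noiseless states
$\bar\bh_1=\bh$ and $\bar\bh_2=\bh-\eta_j\bv_1$. By telescoping,
\begin{equation}\label{eq:split}
S_j(\bh,\bv_1+\bv_2)=S_j(\bar\bh_1,\bv_1)+S_j(\bar\bh_2,\bv_2).
\end{equation}
The two recursive calls are made at the states
$$
\wt\bh_i=\bar\bh_i-\eta_j(\bxi_i+\be_i),\qquad i=1,2.
$$
Here $\bxi_1=\bxi'$ and $\be_1=0$, while $\bxi_2$ and $\be_2$ are given
by~\eqref{eq:replay}. In both cases $\bxi_i$ is independent of $\bar\bh_i$.

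Condition on $\bar\bh_i$ and apply Lemma~\ref{lem:noise} with $\psi=\Psi_{j-1}$,
$a=\eta_j$ and $\mathcal V=m\mathcal G$, so that $\bar\psi=\Psi_j$. The supremum in
that lemma covers $\bv_i$, however $\bv_i$ depends on $\bxi_i$. Since
$\bar\bh_i-\eta_j\bxi_i=\wt\bh_i+\eta_j\be_i$, we obtain
\begin{align*}
\E\,S_j(\bar\bh_i,\bv_i)
&\le\E\,S_{\Psi_{j-1},\eta_j}(\wt\bh_i+\eta_j\be_i,\bv_i)+c\eta_j\sigma mL\\
&\le\E\,S_{j-1}(\wt\bh_i,\bv_i)+\eta\,\E\norm{\be_i}^2+c\eta_j\sigma mL.
\end{align*}
The second line is Lemma~\ref{lem:sampling}, which holds pointwise.

Each recursive call uses new clients and new noise, so the induction hypothesis
applies to it conditionally on $\wt\bh_i$. We have $\E\norm{\be_2}^2\le mL^2$ and
$2\eta_j\le\eta$. By~\eqref{eq:split}, the quantity in the lemma is therefore at most
$$
2E_{j-1}+m\eta(L^2+c\sigma L)=E_j.\qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

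\begin{proof}
Number all the points as $\theta_1,\dots,\theta_T$, and put
$\mathcal R=\E\sum_t\ip{\bg_t}{\theta_t-\theta_*}$. By convexity,
$\E F(\wh\theta)-F(\theta_*)\le\mathcal R/T$.

(i) The number of clients and the cohort sizes follow from Remark~\ref{rem:resources}.
Let $\bv_i$ be the sum of $\bg_t$ over $\mathcal A_i$. By~\eqref{eq:replay}, the error of
the last round of epoch $i$ has conditional mean zero, and its second moment is at most
$2^JL^2+p\sigma^2$. Lemma~\ref{lem:smooth} then gives
$$
\frac{\E\,\Psi_J(\bh_{i+1})-\E\,\Psi_J(\bh_i)}{\eta_J}
\le\E\,S_J(\bh_i,\bv_i)+\frac{\eta_J}2\big(2^JL^2+p\sigma^2\big).
$$
Apply Lemma~\ref{lem:block} conditionally on $\bh_i$ and sum over the epochs:
$$
\E\sum_t\ip{\bg_t}{\theta_t}+\frac{\E\,\Psi_J(\bh_{M+1})-\Psi_J(0)}{\eta_J}
\le ME_J+\frac{\eta_J}2\big(TL^2+Mp\sigma^2\big).
$$
We have $\E\,\bh_{M+1}=-\eta_J\,\E\sum_t\bg_t$. Using~\eqref{eq:ends} and
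$\eta_J=\eta/(J+1)\le(J+1)\eta$, we get
\begin{align*}
\mathcal R&\le\frac{J+1}2\Big[\frac{D^2}\eta
+\eta\big(T(2L^2+c\sigma L)+(M+1)p\sigma^2\big)\Big]\\
&\le\frac{J+1}2\Big[\frac{D^2}\eta+\eta TV\Big]=(J+1)D\sqrt{TV}.
\end{align*}

It remains to simplify. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have
$T\ge n/(J+2)$. By the maximality of $J$, either $2^{J+1}>B$ or $(J+3)2^J>n\ge B$. In
both cases $2^J\ge B/(J+3)$. Substituting these bounds, together with $\sigma=2L/\mu$,
$\mu\le1$ and $J\le\log_2B$, gives the stated rate.

(ii) For $\mathcal K=\R^p$ we have $\Psi_0(\bh)=\norm\bh^2/2$, and smoothing only adds a
constant. With $\bv=\sum_t\bg_t$,
$$
S_J(0,\bv)=\frac{\eta_J}2\norm\bv^2\ge-\ip{\theta_*}\bv-\frac{D^2}{2\eta_J}.
$$
Lemma~\ref{lem:block} gives $\mathcal R\le E_J+D^2/(2\eta_J)=(J+1)D\sqrt{TV}$. The claim
follows from $T=2^J\ge n/(J+3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

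\begin{proof}
Let $J=\lceil\log_2n\rceil$ and $\sigma=2L\sqrt J/\mu$, and pad the sequence to length
$2^J$ with records whose features are zero. The curator runs $\textsc{Block}(J,0)$ and
publishes its $t$-th point at time $t$. Put $\bg_t=\ell'(\theta_t^\top\bx_t;y_t)\bx_t$.
A call of \textsc{Replay} on the points of a time interval $I$ is replaced by the release
$\sum_{t\in I}\bg_t+\bxi$. Then $\theta_t$ depends only on records before time $t$. This
is DP-FTRL with padded noise and level-dependent step sizes.

Given the earlier releases and the padding noise, a record affects only the releases of
the at most $J$ intervals that contain it. Each has sensitivity $2L$, so the algorithm is
$\mu$-GDP by composition.

The sum of $\bg_t$ over $I$ lies in the deterministic set
$\{\sum_{t\in I}a_t\bx_t:|a_t|\le L\}$, whose width is at most $L|I|$. The proof of
Lemma~\ref{lem:block} therefore applies, with this set in place of $m\mathcal G$ and with
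$\be_2=0$. By convexity and~\eqref{eq:ends}, the expected regret is at most
$$
E_J+\frac{D^2+p\sigma^2\eta^2}{2\eta_J}
=\frac{J+1}2\Big[\frac{D^2}\eta+\eta W\Big],
\qquad W=2^J(L^2+c\sigma L)+p\sigma^2.
$$
Choosing $\eta=D/\sqrt W$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use the van Trees inequality~\citep{gill} in the following form. Let the coordinates
of a parameter $\bv\in[-\gamma,\gamma]^p$ be independent with density
$\gamma^{-1}\cos^2(\pi t/(2\gamma))$. Suppose that an observation has a likelihood that is
continuously differentiable in $\bv$, with mean-zero score and Fisher information matrix
$\mathcal I(\bv)$. Then every estimator $\wh\bv$ satisfies
\begin{equation}\label{eq:vantrees}
\E\norm{\wh\bv-\bv}^2\ge\frac{p^2}{\E\,\tr\,\mathcal I(\bv)+p\pi^2/\gamma^2}.
\end{equation}

\begin{proof}
Let
$$
\gamma=\frac16\min\bigg\{1,\ \max\Big\{\frac1{\sqrt n},\frac1\mu\sqrt{\frac p{nB}}\Big\}\bigg\},
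$$
and draw $\bv$ from the prior above. Given $\bv$, let $\bx=\mathbf z/\sqrt p$, where
$\mathbf z\in\{\pm1\}^p$ has independent coordinates and mean $\bv$. The excess risk of
$\wh\theta$ is
\begin{equation}\label{eq:excess}
\frac L{\sqrt p}\big(D\norm\bv-\ip{\wh\theta}\bv\big).
\end{equation}
There are finitely many datasets, so the likelihood of the server's view is a polynomial
in $\bv$, and~\eqref{eq:vantrees} applies. The score $\bu_i$ of record $i$ has
coordinates $(z_{ik}-v_k)/(1-v_k^2)$. It has mean zero and covariance at most
$\frac43\bI$.

\emph{Information in one round.}
Condition on $\bv$ and on the past of a round with $b$ clients. Its release $Y$ has score
$\mathbf s(Y)=\E[\sum_i\bu_i\mid Y]$, where $i$ ranges over the cohort. Put
$$
\iota=\E\norm{\mathbf s(Y)}^2=\sum_i\E\ip{\mathbf s(Y)}{\bu_i}.
$$
Fix $i$, and let $Y'$ be the release when record $i$ is replaced by an independent copy.
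Then $Y'$ has the law of $Y$ and is independent of $\bu_i$.

Given all the records and the copy, let $\Lambda$ be the density of the law of $Y$ with
respect to that of $Y'$, evaluated at $Y'$. The round is $\mu$-GDP, so data processing for
the $\chi^2$-divergence gives $\E(\Lambda-1)^2\le e^{\mu^2}-1\le2\mu^2$. Since
$\E\ip{\mathbf s(Y')}{\bu_i}=0$, the Cauchy--Schwarz inequality gives
$$
\E\ip{\mathbf s(Y)}{\bu_i}=\E\big[(\Lambda-1)\ip{\mathbf s(Y')}{\bu_i}\big]
\le\sqrt{2\mu^2\cdot\tfrac43\,\iota}.
$$
Summing over $i$ yields $\iota\le\frac83\mu^2b^2$.

\emph{Information in the whole view.}
The scores of successive rounds are martingale differences, and the squared cohort sizes
sum to at most $nB$. Hence $\tr\,\mathcal I(\bv)\le\frac83\mu^2nB$. The view carries no
more information than the records, so also $\tr\,\mathcal I(\bv)\le\frac43np$. By the
choice of $\gamma$,
$$
\tr\,\mathcal I(\bv)\le\frac83\,p\min\Big\{n,\frac{\mu^2nB}p\Big\}\le\frac{2p}{27\gamma^2}.
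$$

\emph{The risk.}
Let $\wh\bv$ be the posterior mean of $\bv$. Since $\pi^2+2/27<10$,
inequality~\eqref{eq:vantrees} gives $\E\norm{\wh\bv-\bv}^2\ge p\gamma^2/10$. Under the
prior,
$$
\E\,v_k^2=\Big(\frac13-\frac2{\pi^2}\Big)\gamma^2\le0.131\gamma^2,\qquad
\E|v_k|=\Big(\frac12-\frac2{\pi^2}\Big)\gamma\ge0.29\gamma.
$$
Thus $\E\norm{\wh\bv}^2=\E\norm\bv^2-\E\norm{\wh\bv-\bv}^2\le0.031p\gamma^2$, and
$$
\E\ip{\wh\theta}\bv=\E\ip{\wh\theta}{\wh\bv}\le0.18D\gamma\sqrt p,\qquad
\E\norm\bv\ge\frac1{\sqrt p}\sum_k\E|v_k|\ge0.29\gamma\sqrt p.
$$
The mean of~\eqref{eq:excess} is therefore at least $0.11LD\gamma$, and some value of
$\bv$ attains the stated bound.

The argument used only that each round is $\mu$-GDP in the records of its cohort. A
central algorithm is the case of a single round with $b=n$.
\end{proof}

\end{document}
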